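# Reliable error bounds and adaptive convergence rates for quantities of interest in elliptic optimization problems with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error in a quantity of interest of integral type for distributed, box-constrained control of a semilinear Poisson equation on a polytope in $\mathbb R^d$, $d=2,3$. The problem is discretized variationally by elements of any fixed degree. We assume a strong second-order condition and, unless the equation is linear, a sufficiently fine initial mesh. We prove a reliable a posteriori bound that needs no assumption on the active set. An adaptive algorithm reduces this bound with the rate $\min\{s+t,\gamma(s+1/d)\}$ in the number of cells. Here $s$ and $t$ are the primal and dual approximation rates. The factor $\gamma$ equals $1$ in general and is larger if the nearly active set is small. Linear-quadratic examples with variable bounds show, in an explicit range of $s$ and $t$, that the worst-case rate is sharp for $\gamma=1$ and sharp up to an arbitrarily small loss otherwise.

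**Key words.** quantity of interest, control constraints, reliability, adaptive finite elements, convergence rates, lower bounds

**AMS subject classifications.** 65N30, 65N50, 65N15, 49M25

## 1. Introduction.

This paper concerns the discretization error $I(q,u)-I(q_h,u_h)$ in a quantity of interest $I$, where $(q,u)$ solves an elliptic optimal control problem with pointwise bounds on the control $q$. We bound this error by computable terms, reduce the bound adaptively at a proven rate, and examine whether that rate can be improved.

Vexler and Wollner [26] extended the dual weighted residual method [5] to this situation. Their main result, [26, Theorem 4.3], is an error identity. Its weights involve the exact solution, the exact multipliers, and an auxiliary problem constrained on the exact active sets. An estimator is obtained by dropping a remainder and approximating the weights heuristically. It is not shown to bound the error, and the adaptive method is not shown to converge. Hintermüller and Hoppe [17] treat the error in the cost functional and identify a term measuring the mismatch in complementarity.

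Reliable estimators for control constrained problems are known for global norms [1, 12, 20]. Optimal adaptive rates are known for linear elements in the energy norm [14] and, on convex domains, in $L^2$ [15]. These results do not exploit a dual problem for $I$.

Without inequality constraints, goal-oriented adaptivity attains the rate $s+t$ for linear problems [11, 22]. It attains $\min\{2s,s+t\}$ for quadratic goals [4] and smooth semilinear equations [3]. The last two results use that the dual solution is Lipschitz continuous in the point of linearization. With control constraints this fails, because the dual problem contains the indicator function of the inactive set.

Our model problem is

$$
\begin{cases}\text{Minimize } J(q,u)=\tfrac12\|u\|^2-(u_d,u)+\tfrac\alpha2\|q\|^2,\\
-\Delta u+b(u)=f+q \text{ in }\Omega,\quad u=0\text{ on }\partial\Omega,\quad q_-\le q\le q_+ .\end{cases}\tag{1.1}
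$$

For $u_d\in L^2(\Omega)$, $J$ is the usual tracking functional up to a constant.

We first derive an error identity in the abstract setting of [26] (Theorem 4.1). Its dual problem is linear and can be built from computed data, and the change of the active set enters through one explicit term. The remaining results concern (1.1) with variational discretization [19], under the assumptions of sections 2 and 3. These include at most cubic growth of $b$, a strong second-order condition, and a fine initial mesh if $b$ is not affine.

- Theorem 4.3 bounds the error by a computable estimator, up to a mesh-independent constant. Strict complementarity is not needed.
- Theorem 5.3 shows that an adaptive algorithm reduces this estimator on meshes with $N$ cells like
$$
N^{-\min\{s+t,\ \gamma(s+1/d)\}},\qquad \gamma=\frac{1+\kappa}{1+\kappa/p}.\tag{1.2}
$$
Here $\kappa\in[0,1]$ is the exponent in the measure condition (5.5), which is void for $\kappa=0$. The fixed exponent $p$ lies in $(4,2^*)$, where $2^*=\infty$ for $d=2$ and $2^*=6$ for $d=3$. The algorithm does not use $s$, $t$, or $\kappa$.
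- Theorem 6.1 shows, for the range of $s,t$ stated there, that in the worst case no choice of meshes beats (1.2) with $p$ replaced by $2^*$.

In particular, the rate $s+t$ of the linear theory can be lost through the constraints, and it is recovered when the nearly active set is small enough. We know of no earlier result of this kind for control constrained problems.

Section 2 states the assumptions and the dual problem, and section 3 describes the discretization. Section 4 contains the a posteriori analysis and section 5 the adaptive algorithm. Section 6 gives the examples for the lower bound.

## 2. Optimization problem.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $\|\cdot\|=\|\cdot\|_2$. Let $Q=L^2(\Omega)$, $V=H^1_0(\Omega)$, and $X=V\times V$ with $\|W\|_X=\|\nabla W\|$. We fix a polynomial degree $k\ge1$ and $p\in(4,2^*)$, with conjugate exponent $p'$, and put

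$$\sigma=1-\frac d2+\frac dp=d\Big(\frac1p-\frac1{2^*}\Big)>0 .$$

The projection onto the admissible set is $P(w)=\max(q_-,\min(w,q_+))$.

*Assumption 1.* We have $\alpha>0$ and $f,u_d\in L^{p'}(\Omega)$. The function $b\in C^3(\mathbb R)$ is nondecreasing and $b'''$ is bounded. The bounds $q_-\le q_+$ are measurable, possibly infinite, and $P(0)\in L^\infty(\Omega)$.

*Assumption 2.* The quantity of interest is
$$I(q,u)=\int_\Omega G(x,q,u)\,dx+(g,\nabla u).$$
The integrand is measurable in $x$, and its gradient $(G_q,G_u)$ is Lipschitz in $(q,u)$ uniformly in $x$. Moreover, $G_q$ is bounded, $G(\cdot,0,0)\in L^1(\Omega)$, and $G_u(\cdot,0,0)\in L^2(\Omega)$. The field $g$ is piecewise polynomial of degree at most $k-1$ on the initial mesh.

*Assumption 3.* If $v\in V$ and $\Delta v\in L^{p'}(\Omega)$, then $\|v\|_{W^{2,p'}(\Omega)}\le C\|\Delta v\|_{p'}$.

Since $p'<4/3$, this is a known property of Lipschitz polygons [16] and polyhedra [9, 21]. Convexity is not required.

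*Assumption 4.* The pair $(q,u)$ is a local solution of (1.1) with adjoint state $z$. With $S=(-\Delta+b'(u))^{-1}:V'\to V$ and $H=S(1-b''(u)z)S$, there is $\rho>0$ such that
$$\alpha\|\delta q\|^2+(H\delta q,\delta q)\ge\rho\|\delta q\|^2\qquad\forall\,\delta q\in Q .$$

This is the second-order condition of [26, Lemma 2.1]. It holds automatically if $b$ is affine.

The optimality system states that $q=P(w)$ with $w=-z/\alpha$, and that $U=(u,z)$ solves

$$
(\nabla U,\nabla\varphi)=(F(U),\varphi)\quad\forall\varphi\in X,\qquad
F(U)=\begin{pmatrix}f+P(-z/\alpha)-b(u)\\ u-u_d-b'(u)z\end{pmatrix}.\tag{2.1}
$$

For measurable $\theta:\Omega\to[0,1]$ define

$$M(U,\theta)=\begin{pmatrix}-b'(u)&-\theta/\alpha\\ 1-b''(u)z&-b'(u)\end{pmatrix}.$$

For arbitrary $U_1,U_2\in X$ we have, pointwise,

$$|M(U_1,\theta)-M(U_2,\theta)|\lesssim(1+|U_1|+|U_2|)\,|U_1-U_2|.\tag{2.2}$$

Constants hidden in $\lesssim$ and $\simeq$ never depend on the mesh, on iteration counters, or on the point of linearization.

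Let $\mathcal B\subset X$ be the closed ball of radius $\varepsilon_0$ about $U$. Let $\mathfrak M$ consist of the matrix fields $\int_0^1M(U_2+\tau(U_1-U_2),\theta)\,d\tau$, with $U_1,U_2\in\mathcal B$ and $\theta$ as above, together with their transposes. Taking for $\theta$ a difference quotient of $P$ shows that

$$F(U_1)-F(U_2)=M(U_1-U_2)\quad\text{for some }M\in\mathfrak M .\tag{2.3}$$

The set $\mathfrak M$ is bounded in $L^3$, so

$$\|MW\|\lesssim\|W\|_X,\qquad\|MW\|_{p'}\lesssim\|W\|_p\qquad(M\in\mathfrak M).\tag{2.4}$$

We write $B_M(W,\varphi)=(\nabla W,\nabla\varphi)-(MW,\varphi)$.

**Lemma 2.1.** *Let $\varepsilon_0$ be small enough, or let $b$ be affine. For every $M\in\mathfrak M$ and $\ell\in X'$, the equation $B_M(W,\cdot)=\ell$ has a unique solution, and $\|W\|_X\lesssim\|\ell\|_{X'}$. If $\ell\in L^{p'}$, then $\|W\|_{W^{2,p'}}\lesssim\|\ell\|_{p'}$.*

*Proof.* First let $M=M(U,\theta)$. The equation reads
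$$W_1=S(\ell_1-\theta W_2/\alpha),\qquad W_2+H\theta W_2/\alpha=S\ell_2+H\ell_1 .$$
Test the second identity with $\alpha\theta W_2$. Since $\theta\ge\theta^2$, Assumption 4 gives $\rho\|\theta W_2\|\le\alpha\|S\ell_2+H\ell_1\|$. The two identities then bound $\|W\|_X$ uniformly in $\theta$. Existence follows from the Fredholm alternative, and the transposed problem has the same bound.

By (2.2), every element of $\mathfrak M$ lies within $C\varepsilon_0$ in $L^3$ of a matrix already treated, and it equals one if $b$ is affine. A Neumann series gives the first claim. The second follows from (2.4) and Assumption 3. ∎

Let $\hat U=(\hat u,\hat z)\in\mathcal B$ be a point of linearization. Put $\hat w=-\hat z/\alpha$ and $\hat q=P(\hat w)$, and let $\hat\chi$ be the indicator function of $\{q_-<\hat w<q_+\}$. With
$$\hat M=M(\hat U,\hat\chi),\qquad\hat\jmath=\big(G_u(\hat q,\hat u),\,-\hat\chi\,G_q(\hat q,\hat u)/\alpha\big),$$
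the *dual problem* is to find $\hat Y=(y,v)\in X$ such that

$$(\nabla\hat Y,\nabla\varphi)=(\hat M^T\hat Y+\hat\jmath,\varphi)+(g,\nabla\varphi_1)\qquad\forall\varphi\in X.\tag{2.5}$$

For $\hat U=U$ we write $Y,\chi,j$ without hats. By Lemma 2.1 and (2.4), $\hat M^T\hat Y+\hat\jmath$ is bounded in $L^2$. Since $g$ is bounded, Stampacchia's estimate [13, Theorem 8.16] gives

$$\|\hat Y\|_X+\|\hat Y\|_\infty\lesssim1 .\tag{2.6}$$

Finally, we measure the distance to the kinks of $P$ by
$$\beta(w)=\min(|w-q_-|,|w-q_+|)\ \text{ where }q_-<q_+,\qquad\beta(w)=\infty\ \text{ where }q_-=q_+ .$$

## 3. Finite element discretization.

Let $\mathcal T_0$ be a conforming simplicial mesh, labeled for newest vertex bisection as in [25]. Let $\mathbb T$ be the set of its conforming refinements, and $\mathbb T_L$ the set of those with at most $\#\mathcal T_0+L$ cells. We use three facts from [8, 25].

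- The meshes in $\mathbb T$ are uniformly shape regular.
- For $\mathcal T\in\mathbb T$ and $\mathcal T^\circ\in\mathbb T_L$, the coarsest common refinement $\mathcal T\oplus\mathcal T^\circ$ has at most $\#\mathcal T+L$ cells.
- Along any sequence of refinements starting from $\mathcal T_0$, the number of added cells is at most a constant times the total number of marked cells.

Put $h_K=|K|^{1/d}$ and $h_{\mathcal T}=\max_K h_K$, and let $\omega_K$ be the patch of a cell $K$. Let $X_{\mathcal T}\subset X$ consist of the continuous piecewise polynomials of degree $k$, and let $R_{\mathcal T}$ be the $X$-orthogonal projection onto it. The Scott–Zhang interpolation error $e=\varphi-\mathcal I\varphi$ satisfies

$$
h_K^{-\sigma}\|e\|_{L^p(K)}+h_K^{-1/2}\|e\|_{L^2(\partial K)}+\|\nabla e\|_{L^2(K)}
\lesssim\min\big\{\|\nabla\varphi\|_{L^2(\omega_K)},\,h_K^\sigma\|D^2\varphi\|_{L^{p'}(\omega_K)}\big\}.\tag{3.1}
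$$

Since $p'<2$, we have $\sum_K\|\cdot\|^2_{L^{p'}(K)}\le\|\cdot\|_{p'}^2$ for disjoint cells. Assumption 3 and duality therefore give

$$\|\varphi-R_{\mathcal T}\varphi\|_p\lesssim h_{\mathcal T}^\sigma\|\varphi\|_X .\tag{3.2}$$

Both (2.1) and (2.5) have the form

$$(\nabla W,\nabla\varphi)=(\Phi(W),\varphi)+(\Gamma,\nabla\varphi)\qquad\forall\varphi\in X,\tag{3.3}$$

where $\Gamma=0$ or $\Gamma=(g,0)$, and $\Phi$ has the property (2.3). We denote the Galerkin solution in $X_{\mathcal T}$ by $W_{\mathcal T}$. For the primal problem we write $U_{\mathcal T}=(u_h,z_h)$, $w_h=-z_h/\alpha$, and $q_h=P(w_h)$. This is the variational discretization of [19].

**Lemma 3.1.** *Let $\mathcal T_0$ be fine enough. Then the forms $B_M$, $M\in\mathfrak M$, satisfy an inf-sup condition on $X_{\mathcal T}$ uniformly in $M$ and $\mathcal T\in\mathbb T$, and the discrete primal problem has exactly one solution in $\mathcal B$. If $b$ is affine, this holds for every $\mathcal T_0$, with $\varepsilon_0$ chosen large enough.*

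*Proof.* We use the argument of Schatz [23]. For $W\in X_{\mathcal T}$, let $\varphi\in X$ solve $B_M(\cdot,\varphi)=(\nabla W,\nabla\cdot)$. Then $\|\varphi\|_X\lesssim\|W\|_X$, and (2.4) and (3.2) give
$$B_M(W,R_{\mathcal T}\varphi)=\|W\|_X^2+(MW,\varphi-R_{\mathcal T}\varphi)\ge(1-Ch_{\mathcal T}^\sigma)\|W\|_X^2 .$$
This proves the inf-sup condition.

By (2.3), the discrete residual map $X_{\mathcal T}\cap\mathcal B\to X_{\mathcal T}'$ therefore multiplies distances by at least some $c>0$. This gives uniqueness. By invariance of domain, the image of the ball of radius $\varepsilon_0/2$ about $R_{\mathcal T}U$ contains the ball of radius $c\varepsilon_0/2$ about the residual of $R_{\mathcal T}U$. That residual is $O(\|U-R_{\mathcal T}U\|_X)=O(h^\sigma_{\mathcal T})$, so the image contains zero.

If $b$ is affine, the proof of Lemma 2.1 applies on $X_{\mathcal T}$ itself, because the discrete counterpart of $H$ is positive semidefinite. The discrete optimization problem is then strictly convex, and its solutions are uniformly bounded by Céa's lemma. ∎

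*Assumption 5.* The mesh $\mathcal T_0$ and the radius $\varepsilon_0$ are as in Lemmas 2.1 and 3.1, and $U_{\mathcal T}$ is the discrete solution in $\mathcal B$.

Assumptions 1–5 are in force from now on, except in section 4.1.

For a set $\mathcal U$ of cells and $\mathfrak f\in L^{p'}$, define
$$\operatorname{osc}(\mathfrak f,\mathcal U)^2=\sum_{K\in\mathcal U}h_K^{2\sigma}\min_{\mathfrak p\in\mathbb P_{k-1}}\|\mathfrak f-\mathfrak p\|_{L^{p'}(K)}^2 .$$
Bisecting a cell multiplies its contribution to this sum by at most $2^{-2\sigma/d}$. For the solution of (3.3) we set
$$E(W,\mathcal T)=\|W-R_{\mathcal T}W\|_X+\operatorname{osc}(\Phi(W),\mathcal T),\qquad E_L(W)=\min_{\mathcal T\in\mathbb T_L}E(W,\mathcal T).$$
The quantity $E(W,\mathcal T)$ does not increase under refinement. We write $W\in\mathbb A_s$ if
$$\|W\|_{\mathbb A_s}=\sup_{L\ge0}(1+L)^sE_L(W)<\infty .$$
These are the usual approximation classes [8], except that the oscillation is measured in $L^{p'}$. The next lemma is the greedy argument of [7].

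**Lemma 3.2.** *Let $W\in X$ solve (3.3) with $\Gamma=0$ and right-hand side $\mathfrak f\in L^{p'}$. Then $\|W\|_{\mathbb A_{1/d}}\lesssim\|\mathfrak f\|_{p'}$.*

*Proof.* Let $\varrho=|D^2W|+|\mathfrak f|$. By Assumption 3 we may normalize to $\|\varrho\|_{p'}=1$. Then $E_0(W)\lesssim1$.

Given $L\ge1$, put $\tau=L^{-1/2-1/d}$ and bisect cells with $h_K^\sigma\|\varrho\|_{L^{p'}(K)}>\tau$ until none is left. The number of marked cells of generation $i$ is at most $C\min\{2^i,2^{-i\sigma p'/d}\tau^{-p'}\}$. Since $1/p'+\sigma/d=1/2+1/d$, the two bounds agree when $2^i=L$. Hence $O(L)$ cells are marked in total. On the resulting mesh, (3.1) gives $E(W,\mathcal T)\lesssim L^{1/2}\tau=L^{-1/d}$. ∎

## 4. A posteriori error estimation.

We begin with an error identity. We then collect the properties of the residual indicators and use them to bound each term of the identity.

### 4.1. Error representation.

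This subsection uses the abstract setting of [26]. Thus $V$ is a Hilbert space, $Q=L^2(\omega)$, and the Lagrangian is
$$\mathcal L(\xi)=J(q,u)+f(z)-a(q,u)(z),\qquad\xi=(q,u,z).$$
We assume that $\mathcal L$ is twice and $I$ is once continuously differentiable. A triple $\xi$ satisfies the optimality system if $\mathcal L'_u(\xi)=0$, $\mathcal L'_z(\xi)=0$, and $q=P(w)$ with $w=q-\mathcal L'_q(\xi)/\alpha$.

Let $\xi_h=(q_h,u_h,z_h)$ be any triple with $q_h=P(w_h)$ for some $w_h\in Q$. Every admissible control has this form, so cellwise constant and continuous discrete controls are included. Let $\hat\xi$ be any triple and $\hat\chi$ any indicator function. We linearize $P$ with slope $\hat\chi$, as in the semismooth Newton method [18]. This leads to a linear problem for $\psi=(\pi,v,y)$ and $\nu\in Q$:

$$
I'(\hat\xi)(\delta\xi)+\mathcal L''(\hat\xi)(\delta\xi,\psi)+(\nu,\delta q)=0\quad\forall\delta\xi,\qquad(1-\hat\chi)\pi=0,\quad\hat\chi\nu=0 .\tag{4.1}
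$$

Let $\chi_h$ be the indicator function of $\{q_-<w_h<q_+\}$. Put $\beta_h=\beta(w_h)$ where $\chi_h=\hat\chi$, and $\beta_h=0$ elsewhere.

**Theorem 4.1.** *Let $\xi$ satisfy the optimality system, let $(\psi,\nu)$ solve (4.1), and let $e=\xi-\xi_h$. Then*

$$I(q,u)-I(q_h,u_h)=\mathcal L'(\xi_h)(\psi)+\alpha(w_h-q_h,\pi)-(\alpha\pi+\nu,r)+R,\tag{4.2}$$

*where $r=P(w)-P(w_h)-\hat\chi(w-w_h)$ satisfies*

$$|r|\le(|w-w_h|-\beta_h)_+\quad\text{a.e.},\tag{4.3}$$

*and*
$$R=\int_0^1\big[I'(\xi_h+\tau e)-I'(\hat\xi)\big](e)+\big[\mathcal L''(\xi_h+\tau e)-\mathcal L''(\hat\xi)\big](e,\psi)\,d\tau .$$

*Proof.* Denote the two parts of $R$ by $R_I$ and $R_{\mathcal L}$. The error equals $I'(\hat\xi)(e)+R_I$. Since $\mathcal L'(\xi)(\psi)=\alpha(q-w,\pi)$, we have
$$\mathcal L''(\hat\xi)(e,\psi)=\alpha(q-w,\pi)-\mathcal L'(\xi_h)(\psi)-R_{\mathcal L}.$$
Testing (4.1) with $e$ therefore gives
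$$I'(\hat\xi)(e)=\mathcal L'(\xi_h)(\psi)+\alpha(w-q,\pi)-(\nu,q-q_h)+R_{\mathcal L}.$$
Where $\hat\chi=1$ we have $\nu=0$ and $w-q=w_h-q_h-r$. Where $\hat\chi=0$ we have $\pi=0$ and $q-q_h=r$. This proves (4.2).

Pointwise, $r=\int_{w_h}^{w}(P'-\hat\chi)$. The integrand has modulus at most one and vanishes within distance $\beta_h$ of $w_h$. This proves (4.3). ∎

### 4.2. Residual indicators.

For the Galerkin solution $W_{\mathcal T}$ of (3.3), define
$$\operatorname{Res}(\varphi)=(\Phi(W_{\mathcal T}),\varphi)+(\Gamma-\nabla W_{\mathcal T},\nabla\varphi)$$
and
$$\eta_K^2=h_K^{2\sigma}\|\Phi(W_{\mathcal T})+\operatorname{div}(\nabla W_{\mathcal T}-\Gamma)\|^2_{L^{p'}(K)}+h_K\|[(\nabla W_{\mathcal T}-\Gamma)n]\|^2_{L^2(\partial K\cap\Omega)},$$
where $[\cdot]$ is the jump across a face. For $\mathcal U\subset\mathcal T$, let $\eta(\mathcal U)$ be the $\ell^2$ norm and $\lambda(\mathcal U)$ the $\ell^{2^*}$ norm of $(\eta_K)_{K\in\mathcal U}$.

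For $\mathcal M\subset\mathcal T$, let $\mathcal M^+$ consist of the cells of $\mathcal M$ and their face neighbors. *Full refinement* of $\mathcal M$ means $n_0$ rounds of bisection of all cells of $\mathcal M^+$, followed by closure. The fixed number $n_0$ is so large that these cells and their faces receive interior vertices. The resulting mesh $\mathcal T'$ satisfies the discrete lower bound

$$\eta(\mathcal M)\lesssim\|\operatorname{Res}\|_{X_{\mathcal T'}'}+\operatorname{osc}(\Phi(W_{\mathcal T}),\mathcal M^+).\tag{4.4}$$

This is the bubble function estimate of [24, section 4]. The test functions are hat functions of the interior vertices multiplied by polynomials of degree $k-1$. The argument is unchanged by our choice of norm, because $h_K^\sigma\|\cdot\|_{L^{p'}(K)}\simeq h_K\|\cdot\|_{L^2(K)}$ on polynomials, and $\|\varphi\|_{L^p(K)}\lesssim h_K^\sigma\|\nabla\varphi\|$ for these test functions.

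**Lemma 4.2.** *For the primal and the dual problem, for all $\mathcal T\in\mathbb T$, and for all $L\ge0$,*

$$\|\operatorname{Res}\|_{X'}+\|W-W_{\mathcal T}\|_X\lesssim\eta(\mathcal T)\simeq E(W,\mathcal T),\tag{4.5}$$

$$\|W-W_{\mathcal T}\|_p\lesssim\lambda(\mathcal T),\tag{4.6}$$

$$\eta(\mathcal T)\lesssim E_L(W)+\max\{\eta(\mathcal U):\mathcal U\subset\mathcal T,\ \#\mathcal U\le L\}.\tag{4.7}$$

*In particular, $\eta(\mathcal T')\lesssim\eta(\mathcal T)$ whenever $\mathcal T'$ refines $\mathcal T$.*

*Proof.* By (2.3), $\operatorname{Res}=B_M(W-W_{\mathcal T},\cdot)$ for some $M\in\mathfrak M$, and $\operatorname{Res}$ vanishes on $X_{\mathcal T}$. Integration by parts and (3.1) give

$$|\operatorname{Res}(\varphi)|\lesssim\sum_K\eta_K\min\big\{\|\nabla\varphi\|_{L^2(\omega_K)},\,h_K^\sigma\|D^2\varphi\|_{L^{p'}(\omega_K)}\big\}.\tag{4.8}$$

With Lemma 2.1 this proves the first inequality in (4.5).

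By (2.4), the oscillations of $\Phi(W)$ and $\Phi(W_{\mathcal T})$ differ by at most $C\|W-W_{\mathcal T}\|_X$. Also $\operatorname{osc}(\Phi(W_{\mathcal T}),\mathcal T)\le\eta(\mathcal T)$. Hence $E(W,\mathcal T)\lesssim\eta(\mathcal T)$. The converse follows from (4.4) with $\mathcal M=\mathcal T$ and from Céa's lemma for $B_M$, which holds by Lemma 3.1.

For (4.6), take $\|\mathfrak f\|_{p'}=1$ and solve $B_M(\cdot,\varphi)=(\mathfrak f,\cdot)$. Then $\|D^2\varphi\|_{p'}\lesssim1$ by Lemma 2.1. We apply Hölder's inequality to (4.8), using $1/2^*+\sigma/d+1/p'=1$:
$$(\mathfrak f,W-W_{\mathcal T})=\operatorname{Res}(\varphi)\lesssim\lambda(\mathcal T)\Big(\sum_Kh_K^d\Big)^{\sigma/d}\lesssim\lambda(\mathcal T).$$

For (4.7), let $\mathcal T^\circ\in\mathbb T_L$ attain $E_L(W)$. Put $\mathcal T'=\mathcal T\oplus\mathcal T^\circ$ and $\mathcal U=\mathcal T\setminus\mathcal T'$, so that $\#\mathcal U\le L$. For $\varphi\in X_{\mathcal T'}$, the interpolant can be chosen to equal $\varphi$ on $\mathcal T\cap\mathcal T'$ [8, proof of Lemma 3.6]. Thus $|\operatorname{Res}(\varphi)|\lesssim\eta(\mathcal U)\|\varphi\|_X$. By (2.3) and Lemma 3.1,
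$$\|W_{\mathcal T'}-W_{\mathcal T}\|_X\lesssim\eta(\mathcal U).$$
By inverse estimates and (2.4), the indicators of the two meshes on $\mathcal T\cap\mathcal T'$ differ in $\ell^2$ by at most $C\|W_{\mathcal T'}-W_{\mathcal T}\|_X$. Hence $\eta(\mathcal T)\lesssim\eta(\mathcal U)+\eta(\mathcal T')$. Finally, $\eta(\mathcal T')\lesssim E_L(W)$ by (4.5). ∎

### 4.3. Error in the quantity of interest.

Let $\mathcal T\in\mathbb T$ and $\hat U\in\mathcal B$. For example, $\hat U$ may be $U_{\mathcal T}$ or the solution on an earlier mesh. Let $\eta$ and $\lambda$ be the values of $\eta(\mathcal T)$ and $\lambda(\mathcal T)$ for the primal problem. Let $\zeta$ be the value of $\eta(\mathcal T)$ for the dual problem (2.5). We define the *active set estimator* and the total estimator by

$$\eta_A=\inf_{\tau>0}\Big\{\lambda\,|\{\beta_h<\tau\}|^{1/p'}+\lambda^p\tau^{1-p}\Big\},\qquad
\Theta=\eta\zeta+\eta_A+\lambda\big(\lambda+\|U_{\mathcal T}-\hat U\|_p\big).$$

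Both depend only on the data, on $\hat U$, and on discrete solutions.

**Theorem 4.3.** *Under Assumptions 1–5, for all $\mathcal T\in\mathbb T$ and $\hat U\in\mathcal B$,*
$$|I(q,u)-I(q_h,u_h)|\lesssim\Theta .$$

*Proof.* For (1.1) the Lagrangian is $\mathcal L(\xi)=J(q,u)+(f+q-b(u),z)-(\nabla u,\nabla z)$. Take $\hat\xi=(\hat q,\hat u,\hat z)$, let $\hat Y=(y,v)$ solve (2.5), and put
$$\pi=-\hat\chi\,\big(y+G_q(\hat q,\hat u)\big)/\alpha,\qquad\nu=-(1-\hat\chi)\big(y+G_q(\hat q,\hat u)\big).$$
The $\delta q$-component of (4.1) is $G_q+\alpha\pi+y+\nu=0$, and the other two components are (2.5). So (4.1) holds. Since $\mathcal L'_q(\xi_h)=\alpha(q_h-w_h)$, the identity (4.2) becomes
$$I(q,u)-I(q_h,u_h)=\operatorname{Res}(\hat Y)+\big(y+G_q(\hat q,\hat u),r\big)+R,$$
where $\operatorname{Res}$ is the primal residual.

By Galerkin orthogonality and (4.5),
$$|\operatorname{Res}(\hat Y)|=|\operatorname{Res}(\hat Y-\hat Y_{\mathcal T})|\lesssim\eta\zeta .$$

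By (2.6) and Assumption 2, the second term is at most $C\|r\|_1$. For every $\tau>0$, (4.3) implies
$$|r|\le|w-w_h|\,\mathbf 1_{\{\beta_h<\tau\}}+\tau^{1-p}|w-w_h|^p .$$
Since $\|w-w_h\|_p\lesssim\lambda$ by (4.6), we obtain $\|r\|_1\lesssim\eta_A$.

The nonconstant terms of $\mathcal L''(\cdot)(e,\psi)$ involve only $b'(u)$ and $b''(u)z$, multiplied by $y$ or $v$. We use (2.2), (2.6), and the Lipschitz continuity of $P$, $G_q$, and $G_u$ to get
$$|R|\lesssim\int_\Omega\big(1+|U|+|U_{\mathcal T}|+|\hat U|\big)\big(|U-U_{\mathcal T}|+|U_{\mathcal T}-\hat U|\big)|U-U_{\mathcal T}|\,dx .$$
Hölder's inequality with three $L^3$ norms and (4.6) bound this by a multiple of the last term of $\Theta$. ∎

## 5. Adaptive mesh refinement.

To make $\Theta$ small we must control $\lambda$ as well as $\eta$. We therefore equidistribute the indicators, a principle that goes back to [2]. The following procedure applies to either instance of (3.3).

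> **EQUI$(\mathcal T,N)$**
> 1. Compute the indicators on $\mathcal T$ and fix $\delta=N^{-1/2}\eta(\mathcal T)$.
> 2. Mark $\mathcal M=\{K\in\mathcal T:\eta_K>\delta\}$.
> 3. If $\eta(\mathcal M)\le\lambda(\mathcal T\setminus\mathcal M)$, return $\mathcal T$.
> 4. Replace $\mathcal T$ by the full refinement of $\mathcal M$, recompute $W_{\mathcal T}$ and the indicators, and go to 2.

In the next proof, the comparison of marked indicators with energy increments is in the spirit of [10]. The use of compactness to avoid a further fineness condition is in the spirit of [6].

**Lemma 5.1.** *EQUI$(\mathcal T,N)$ terminates after marking $O(N)$ cells in total. For all $L\ge0$, its output $\mathcal T^*$ satisfies*

$$\lambda(\mathcal T^*)\lesssim N^{-1/d}\eta(\mathcal T),\qquad\eta(\mathcal T^*)\lesssim E_L(W)+\Big(\frac{1+L}N\Big)^{1/2}\eta(\mathcal T).\tag{5.1}$$

*Proof.* If $\eta(\mathcal T)=0$, the procedure stops at once, so assume $\delta>0$. We index the passes through step 4 by $j$ and write $X_j,R_j,W_j,\mathcal M_j$ for the corresponding objects. In each such pass the test in step 3 has failed. Thus the $\ell^{2^*}$ norm of all indicators is at most $2\eta(\mathcal M_j)$, and (4.6) gives

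$$\|W-W_j\|_p\lesssim\eta(\mathcal M_j).\tag{5.2}$$

Let $\omega_j$ be the larger of the two numbers
$$\max_{K\in\mathcal M_j^+}h_K^\sigma,\qquad\sup\{\|\varphi\|_p:\varphi\in X_{j+1},\ \varphi\perp X_j,\ \|\varphi\|_X=1\}.$$
The residual of $W_j$ vanishes on $X_j$. For $\varphi\in X_{j+1}$ orthogonal to $X_j$, it equals
$$\big(\nabla(R_{j+1}-R_j)W,\nabla\varphi\big)-\big(\Phi(W)-\Phi(W_j),\varphi\big).$$
Hence (4.4), (2.4), and (5.2) yield

$$\eta(\mathcal M_j)\le C_1\big(a_j+\omega_j\,\eta(\mathcal M_j)\big),\qquad a_j=\|(R_{j+1}-R_j)W\|_X+\operatorname{osc}(\Phi(W),\mathcal M_j^+).\tag{5.3}$$

The increments $(R_{j+1}-R_j)W$ are mutually orthogonal. The sets $\mathcal M_j^+$ are pairwise disjoint sets of descendants of cells of the input mesh, and the squared oscillation decays geometrically with the generation. Therefore
$$\sum_ja_j^2\lesssim E(W,\mathcal T)^2\lesssim\eta(\mathcal T)^2 .$$

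Put $\epsilon=1/(2C_1)$. We claim that $\omega_j>\epsilon$ for only a bounded number of indices $j$. Only finitely many descendants of cells of $\mathcal T_0$ have $h_K^\sigma>\epsilon$, and each lies in at most one $\mathcal M_j^+$. This deals with the first number in the definition of $\omega_j$.

For the second, use (3.2) to fix a mesh $\mathcal T_\epsilon$ with $\|\varphi-R_{\mathcal T_\epsilon}\varphi\|_p\le\frac\epsilon2\|\varphi\|_X$ for all $\varphi\in X$. Let $\varphi_j\in X_{j+1}$ be normalized and orthogonal to $X_j$, with $\|\varphi_j\|_p>\epsilon$. Then $\|R_{\mathcal T_\epsilon}\varphi_j\|_X\gtrsim\epsilon$. The $\varphi_j$ are orthonormal, so Bessel's inequality gives $\sum_j\|R_{\mathcal T_\epsilon}\varphi_j\|_X^2\le\dim X_{\mathcal T_\epsilon}$. The claim follows.

If $\omega_j\le\epsilon$, we absorb the last term in (5.3). For the other indices we use $\eta(\mathcal M_j)\lesssim\eta(\mathcal T)$ from Lemma 4.2. Altogether,
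$$\delta^2\sum_j\#\mathcal M_j\le\sum_j\eta(\mathcal M_j)^2\lesssim\eta(\mathcal T)^2=N\delta^2 .$$
Every $\mathcal M_j$ is nonempty, so the procedure terminates and marks $O(N)$ cells.

At termination, interpolation between $\ell^\infty$ and $\ell^2$ gives
$$\eta(\mathcal M)\le\lambda(\mathcal T^*\setminus\mathcal M)\le\delta^{2/d}\eta(\mathcal T^*)^{1-2/d}.$$
Hence $\lambda(\mathcal T^*)\le2\delta^{2/d}\eta(\mathcal T^*)^{1-2/d}$. Since $\eta(\mathcal T^*)\lesssim\eta(\mathcal T)$, the first estimate in (5.1) follows. By (4.7),
$$\eta(\mathcal T^*)\lesssim E_L(W)+L^{1/2}\delta+\delta^{2/d}\eta(\mathcal T^*)^{1-2/d}.$$
Young's inequality gives the second estimate. ∎

Let **ADAPT$(\mathcal T,n)$** denote the successive application of EQUI with $N=1,2,4,\dots,2^n$. It marks $O(2^n)$ cells.

**Lemma 5.2.** *Suppose that $E_L(W)\le\Lambda(1+L)$ for all $L\ge0$, where $\Lambda(N)=c_1N^{-s_1}+c_2N^{-s_2}$ with $s_1,s_2>0$. For every $\mathcal T\in\mathbb T$ and $n\ge1$, the output $\mathcal T^*$ of ADAPT$(\mathcal T,n)$ satisfies*

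$$\eta(\mathcal T^*)\lesssim\Lambda(2^n),\qquad\lambda(\mathcal T^*)\lesssim2^{-n/d}\Lambda(2^n),\tag{5.4}$$

*with constants independent of $c_1,c_2\ge0$.*

*Proof.* We may assume $\Lambda\not\equiv0$. Let $e_i\Lambda(2^i)$ be the value of $\eta$ after the call with $N=2^i$, and let $\bar s=\max(s_1,s_2)$. For $i\ge i_0$, apply (5.1) with $1+L=2^{i-i_0}$. This gives
$$e_i\le C\,2^{\bar s-i_0/2}e_{i-1}+C\,2^{i_0\bar s}.$$
Fix $i_0\ge1$ so that the factor of $e_{i-1}$ is at most $1/2$. For $i<i_0$, the $e_i$ are bounded because $\eta\lesssim E_0(W)\le\Lambda(1)$ on every mesh. Hence all $e_i$ are bounded. The bound for $\lambda$ follows from (5.1) for the last call. ∎

> **Goal-oriented adaptive algorithm**
>
> For $n=1,2,\dots$:
> 1. Set $\hat U=U_{\mathcal T_{n-1}}$. This fixes the dual problem (2.5).
> 2. Compute $\mathcal T'=\text{ADAPT}(\mathcal T_{n-1},n)$ for the dual problem.
> 3. Compute $\mathcal T_n=\text{ADAPT}(\mathcal T',n)$ for the primal problem.
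> 4. Solve the dual problem on $\mathcal T_n$ and evaluate $\Theta_n=\Theta$ on $\mathcal T_n$.

We describe the size of the nearly active set by a condition of the type used in bang-bang control [27]. For some $\kappa\in[0,1]$,

$$|\{x\in\Omega:\beta(w)(x)\le\tau\}|\le C_\kappa\tau^\kappa\qquad\forall\tau>0.\tag{5.5}$$

It always holds with $\kappa=0$. It holds with $\kappa=1$ if, for instance, $w-q_\pm$ are of class $C^1$ near $\bar\Omega$ and their gradients do not vanish on their zero sets.

**Theorem 5.3.** *Let Assumptions 1–5 and (5.5) hold. Let $U\in\mathbb A_s$ and $Y\in\mathbb A_t$ with $s,t>0$, and put $\gamma=(1+\kappa)/(1+\kappa/p)$. Then $\#\mathcal T_n\lesssim2^n$, and the solution $(q_n,u_n)$ on $\mathcal T_n$ satisfies*
$$|I(q,u)-I(q_n,u_n)|\lesssim\Theta_n\lesssim2^{-n\min\{s+t,\,\gamma(s+1/d)\}}\lesssim(\#\mathcal T_n)^{-\min\{s+t,\,\gamma(s+1/d)\}}.$$
*The constants may depend on $s,t,\kappa$, $C_\kappa$, $\|U\|_{\mathbb A_s}$, and $\|Y\|_{\mathbb A_t}$.*

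*Proof.* Round $i$ marks $O(2^i)$ cells, so $\#\mathcal T_n\lesssim2^n$. The first inequality is Theorem 4.3.

Put $N=2^n$ and $\varepsilon=N^{-s-1/d}$. We apply Lemma 5.2 to the primal problem in rounds $n$ and $n-1$ and use (4.6). This gives

$$\eta\lesssim N^{-s},\qquad\lambda+\|U-U_{\mathcal T_n}\|_p+\|U-\hat U\|_p\lesssim\varepsilon .\tag{5.6}$$

For $n=1$, the bound for $\hat U$ follows from (4.5). Since $\gamma\le2$, the last term of $\Theta_n$ is $O(\varepsilon^\gamma)$.

*The active set estimator.* Let $\tau=\varepsilon^{p/(p+\kappa)}$ and
$$Z=\{\beta(w)\le2\tau\}\cup\{|w-w_h|>\tau\}\cup\{|w-\hat w|>\tau\}.$$
Outside $Z$ we have $\chi=\chi_h=\hat\chi$ and $\beta_h>\tau$. By (5.5), (5.6), and Chebyshev's inequality,
$$|Z|\lesssim\tau^\kappa+(\varepsilon/\tau)^p=2\tau^\kappa,\qquad\text{so that}\qquad|Z|^{1/p'}\lesssim\varepsilon^{\gamma-1}.$$
Since $\varepsilon^p\tau^{1-p}=\varepsilon^\gamma$, we conclude that $\eta_A\lesssim\varepsilon^\gamma$.

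*The dual estimator.* The difference $D=\hat Y-Y$ solves $B_{\hat M^T}(D,\cdot)=(\mathfrak f,\cdot)$, where
$$\mathfrak f=(\hat M-M(U,\chi))^TY+\hat\jmath-j .$$
By (2.2), (2.6), and Assumption 2,
$$|\mathfrak f|\lesssim\mathbf 1_Z+(1+|U|+|\hat U|)\,|U-\hat U| .$$
Hence $\|\mathfrak f\|_{p'}\lesssim\varepsilon^{\gamma-1}+\varepsilon\lesssim\varepsilon^{\gamma-1}$. Lemma 2.1 gives $\|\Delta D\|_{p'}\lesssim\varepsilon^{\gamma-1}$, and Lemma 3.2 gives $\|D\|_{\mathbb A_{1/d}}\lesssim\varepsilon^{\gamma-1}$.

We have $E(\hat Y,\mathcal T)\le E(Y,\mathcal T)+E(D,\mathcal T)$. Taking the common refinement of optimal meshes for $Y$ and $D$ yields
$$E_L(\hat Y)\lesssim(1+L)^{-t}+\varepsilon^{\gamma-1}(1+L)^{-1/d}\qquad\forall L\ge0 .$$
Now apply Lemma 5.2 to step 2 of the algorithm. By Lemma 4.2, the further refinement in step 3 costs only a constant factor. Thus $\zeta\lesssim N^{-t}+\varepsilon^{\gamma-1}N^{-1/d}$. With (5.6) we obtain $\eta\zeta\lesssim N^{-s-t}+\varepsilon^\gamma$. ∎

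*Remark 5.1.* With no information on the active set, the rate is $s+\min\{t,1/d\}$. By Lemma 3.2, $s=1/d$ is always admissible, and so is $t=1/d$ if $g=0$. For $g=0$ the error is therefore always $O((\#\mathcal T_n)^{-2/d})$, also on nonconvex domains.

*Remark 5.2.* If $\kappa=1$ and $s=t$, the full rate $2s$ is attained whenever $p\ge ds$. For $s=t=k/d$ and a suitable choice of $p$, this covers every $k$ in two dimensions and $k\le5$ in three.

*Remark 5.3.* Theorem 5.3 counts cells, not arithmetic operations, and it assumes that the discrete problems are solved exactly. Theorems 4.3 and 5.3 do not cover separately discretized controls or goals that are nonlinear in $\nabla u$. For these we prove only the identity (4.2).

## 6. Examples.

Two families of examples show that neither term in the minimum (1.2) is an artifact of the algorithm. In both, $\alpha=1$, $b=0$, $g=0$, and $G$ is linear in $(q,u)$. For such problems, the constants in Theorem 5.3 depend on the data only through

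$$\|f\|_{p'},\ \|u_d\|_{p'},\ \|P(0)\|_\infty,\ \|G_q\|_\infty,\ \|G_u\|,\ \|U\|_{\mathbb A_s},\ \|Y\|_{\mathbb A_t},\ C_\kappa .\tag{6.1}$$

**Theorem 6.1.** *Let $s,t\in[1/d,k/d]$ and $\kappa\in[0,1]$, and put $\gamma_*=(1+\kappa)/(1+\kappa/2^*)$. If $\kappa>0$, assume $\sigma\kappa(s+1/d)<ds-1$; this holds if $s>1/d$ and $p$ is close to $2^*$. Then there are $c,C>0$ with the following property. For every $N$ there is a problem of the above type, with $x$-dependent bounds, that satisfies (5.5), has all quantities in (6.1) at most $C$, and obeys*
$$|I(q,u)-I(q_h,u_h)|\ge c\,N^{-\min\{s+t,\ \gamma_*(s+1/d)\}}\qquad\text{for every }\mathcal T\in\mathbb T\text{ with }\#\mathcal T\le N .$$

For $\kappa=0$ this matches Theorem 5.3 exactly. For $\kappa>0$ the gap closes as $p\to2^*$. The proof consists of a common construction followed by the two examples.

Fix a cube in $\Omega$, of volume $m_0$. Let $\Omega_m$ be a cube inside it of volume $m\le m_0$, divided into $n$ congruent subcubes of side $\ell=(m/n)^{1/d}$. For a function $\phi$ on the unit cube, let $\phi^\#$ consist of a rescaled copy of $\phi$ on each subcube, extended by zero.

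Let $\varpi$ be the Legendre polynomial of degree $k+1$ in $x_1$ on $(0,1)$. Then $|\varpi|\le1$, and $\varpi$ is orthogonal to $\mathbb P_k$ on the unit cube. Fix $\phi\in C_c^\infty((0,1)^d)$ with $c_0=\frac12\int\varpi\phi>0$.

**(A)** *If $\#\mathcal T\le N$ and $n\ge C_2N$ with $C_2$ large enough, then at least half of the subcubes lie inside single cells of $\mathcal T$.*

To see this, put $\bar h_K=\min(h_K,m^{1/d})$ for the cells that meet $\Omega_m$. Shape regularity gives $\sum\bar h_K^d\lesssim m$. The boundary $\partial K$ meets at most $C(1+(\bar h_K/\ell)^{d-1})$ subcubes. By Hölder's inequality, at most $C(N+N^{1/d}n^{1-1/d})$ subcubes are cut, which proves (A). We fix such an $n\simeq N$.

**(B)** *If $Am^{1/2}/\ell\simeq n^{-s}$, then $v=A\phi^\#$ satisfies*
$$\|\Delta v\|_{p'}\simeq n^{1/d-s}m^{-\sigma/d},\qquad\|v\|_{\mathbb A_s}\lesssim1+(1+|\log m|)^s\|\Delta v\|_{p'} .$$

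The first relation follows by scaling. For the second, bisect the cells meeting $\Omega_m$ until $h_K\le(m/L)^{1/d}$. At most $C(1+m2^i)$ cells of generation $i$ meet $\Omega_m$, so this adds $O(L+|\log m|)$ cells. Interpolation estimates in $H^{l+1}$ on the resulting mesh give
$$E(v,\mathcal T)\lesssim\min_{l\in\{1,k\}}n^{-s}(n/L)^{l/d}\le L^{-s},$$
where we used $1/d\le s\le k/d$. For budgets below $C(1+|\log m|)$ cells we use $E_0(v)\lesssim\|\Delta v\|_{p'}$ instead. This proves (B).

### 6.1. Example 1.

Let $m=m_0$, $u=\ell n^{-s}\phi^\#$, and $y=\ell n^{-t}\phi^\#$. Choose
$$q_-=q_+=0,\qquad f=-\Delta u,\qquad u_d=u,\qquad G_q=0,\qquad G_u=-\Delta y .$$
Then $U=(u,0)$, $Y=(y,0)$, and $\beta(w)=\infty$. By (B) and $\|\Delta y\|\simeq n^{1/d-t}$, the quantities in (6.1) are bounded.

The discrete state $u_h$ is the Ritz projection of $u$. On each subcube contained in a single cell, $u_h$ is a polynomial of degree $k$, whereas $\phi$ is not a polynomial. By (A) and scaling,
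$$I(q,u)-I(q_h,u_h)=n^{s-t}\|\nabla(u-u_h)\|^2\gtrsim n^{-s-t}.$$

### 6.2. Example 2.

Let
$$A=n^{-(s+1/d)/(1+\kappa/2^*)},\qquad m=m_0A^\kappa,\qquad z=A\phi^\#,\qquad w=-z .$$
Then $Am^{1/2}/\ell\simeq n^{-s}$. Let $\beta_0=c_0A$ on $\Omega_m$ and $\beta_0=1$ elsewhere. Choose
$$(q_-,q_+)=\begin{cases}(w+\beta_0,\ +\infty)&\text{where }\varpi^\#\ge0,\\(-\infty,\ w-\beta_0)&\text{where }\varpi^\#<0,\end{cases}$$
and put $q=P(w)$, $f=-q$, $u_d=\Delta z$, and $I(q,u)=(\varpi^\#,q)$.

Then $U=(0,z)$ solves (2.1). The constraints are active everywhere, so $Y=0$. Since $\beta(w)=\beta_0$ and $m=m_0A^\kappa$, condition (5.5) holds with a bounded constant.

If $\kappa=0$, then $m=m_0$ and $\|\Delta z\|_{p'}\lesssim1$. If $\kappa>0$, the hypothesis on $\sigma$ bounds $\|\Delta z\|_{p'}$ by a negative power of $n$, while $|\log m|\lesssim1+\log n$. In both cases (B) shows that the quantities in (6.1) are bounded.

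Pointwise we have
$$\varpi^\#(q_h-q)=\big(\varpi^\#(w_h-w)-|\varpi^\#|\beta_0\big)_+\ge0 .$$
On a subcube contained in a single cell, $w_h$ is a polynomial of degree $k$ and hence orthogonal to $\varpi^\#$. The integral over such a subcube is therefore at least $(2c_0A-c_0A)\ell^d$. By (A),
$$I(q_h,u_h)-I(q,u)\ge\tfrac12c_0Am\simeq A^{1+\kappa}=n^{-\gamma_*(s+1/d)}.$$

Choosing the example with the smaller exponent proves Theorem 6.1. ∎

*Remark 6.1.* In Example 2 strict complementarity holds and the exact dual solution vanishes. The error is caused entirely by the change of the active set, that is, by the term containing $r$ in (4.2). For $k\ge2$, $s=t=k/d$, and $\kappa=0$, the worst-case rate is exactly $(k+1)/d$, whereas the theory without constraints gives $2k/d$.

## References

[1] A. Allendes, F. Fuica, E. Otárola, and D. Quero, *A posteriori error estimates for semilinear optimal control problems*, ESAIM Math. Model. Numer. Anal., 55 (2021), pp. 2293–2322.

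[2] I. Babuška and W. C. Rheinboldt, *Error estimates for adaptive finite element computations*, SIAM J. Numer. Anal., 15 (1978), pp. 736–754.

[3] R. Becker, M. Brunner, M. Innerberger, J. M. Melenk, and D. Praetorius, *Goal-oriented adaptive finite element method for semilinear elliptic PDEs*, arXiv:2112.06687.

[4] R. Becker, M. Innerberger, and D. Praetorius, *Optimal convergence rates for goal-oriented FEM with quadratic goal functional*, Comput. Methods Appl. Math., 21 (2021), pp. 267–288.

[5] R. Becker and R. Rannacher, *An optimal control approach to a posteriori error estimation in finite element methods*, Acta Numer., 10 (2001), pp. 1–102.

[6] A. Bespalov, A. Haberl, and D. Praetorius, *Adaptive FEM with coarse initial mesh guarantees optimal convergence rates for compactly perturbed elliptic problems*, Comput. Methods Appl. Mech. Engrg., 317 (2017), pp. 318–340.

[7] P. Binev, W. Dahmen, R. DeVore, and P. Petrushev, *Approximation classes for adaptive methods*, Serdica Math. J., 28 (2002), pp. 391–416.

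[8] J. M. Cascón, C. Kreuzer, R. H. Nochetto, and K. G. Siebert, *Quasi-optimal convergence rate for an adaptive finite element method*, SIAM J. Numer. Anal., 46 (2008), pp. 2524–2550.

[9] M. Dauge, *Neumann and mixed problems on curvilinear polyhedra*, Integral Equations Operator Theory, 15 (1992), pp. 227–261.

[10] L. Diening, C. Kreuzer, and R. Stevenson, *Instance optimality of the adaptive maximum strategy*, Found. Comput. Math., 16 (2016), pp. 33–68.

[11] M. Feischl, D. Praetorius, and K. G. van der Zee, *An abstract analysis of optimal goal-oriented adaptivity*, SIAM J. Numer. Anal., 54 (2016), pp. 1423–1448.

[12] F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner, *A posteriori error analysis for optimization with PDE constraints*, arXiv:2503.13170.

[13] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

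[14] W. Gong and N. Yan, *Adaptive finite element method for elliptic optimal control problems: Convergence and optimality*, Numer. Math., 135 (2017), pp. 1121–1170.

[15] W. Gong, N. Yan, and Z. Zhou, *Convergence of $L^2$-norm based adaptive finite element method for elliptic optimal control problems*, arXiv:1608.08699.

[16] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[17] M. Hintermüller and R. H. W. Hoppe, *Goal-oriented adaptivity in control constrained optimal control of partial differential equations*, SIAM J. Control Optim., 47 (2008), pp. 1721–1743.

[18] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2003), pp. 865–888.

[19] M. Hinze, *A variational discretization concept in control constrained optimization: The linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

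[20] K. Kohls, A. Rösch, and K. G. Siebert, *A posteriori error analysis of optimal control problems with control constraints*, SIAM J. Control Optim., 52 (2014), pp. 1832–1861.

[21] V. Maz'ya and J. Rossmann, *Elliptic Equations in Polyhedral Domains*, AMS, Providence, RI, 2010.

[22] M. S. Mommer and R. Stevenson, *A goal-oriented adaptive finite element method with convergence rates*, SIAM J. Numer. Anal., 47 (2009), pp. 861–886.

[23] A. H. Schatz, *An observation concerning Ritz–Galerkin methods with indefinite bilinear forms*, Math. Comp., 28 (1974), pp. 959–962.

[24] R. Stevenson, *Optimality of a standard adaptive finite element method*, Found. Comput. Math., 7 (2007), pp. 245–269.

[25] R. Stevenson, *The completion of locally refined simplicial partitions created by bisection*, Math. Comp., 77 (2008), pp. 227–241.

[26] B. Vexler and W. Wollner, *Adaptive finite elements for elliptic optimization problems with control constraints*, SIAM J. Control Optim., 47 (2008), pp. 509–534.

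[27] G. Wachsmuth and D. Wachsmuth, *Convergence and regularization results for optimal control problems with sparsity functional*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 858–886.
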